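# Anomalous rates of uniform-in-time propagation of chaos for kinetic mean-field Langevin dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Following [1, 2], we study kinetic mean-field Langevin dynamics on $\mathbb R^d$ with a strongly monotone Lipschitz friction, a confinement $\lambda p$ and a mean-field force of Lipschitz size $\eta$. First, we compute the constant $\eta_*$, optimal for $d\ge2$, below which the dynamics contracts. Secondly, for $d\ge2$ and $\eta_*<\eta<\lambda$, we construct strongly displacement convex energies for which the squared propagation of chaos error is $O(1/n)$ at every fixed time, but exceeds $n^{-\theta}$, with $\theta<1$, at times of order $\log n$, whatever the coupling. Next, for the friction $\gamma v$, $d\ge4$ and conservative forces with sampling error $O(1/n)$, we determine the best uniform-in-time exponent: exactly if $\lambda-\eta\le2\gamma^2/9$, and up to a factor $3/2$ otherwise. This exponent tends to zero with $\gamma$, so that even the Fournier–Guillin rate fails at low friction. Our energies have a Lipschitz intrinsic derivative but are not $\mathcal C^2$. They can be chosen smooth, with the same Lipschitz bounds, if they are allowed to depend on $n$.

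## Introduction

This paper concerns the second order McKean–Vlasov equation

$$dP_t=V_t\,dt,\qquad dV_t=\sqrt2\,dB_t-A(V_t)\,dt-\lambda P_t\,dt-F(\mu_t,P_t)\,dt,\tag{0.1}$$

where $\lambda>0$, $A$ is a friction field and $\mu_t$ is the law of $P_t$. We write $f_t$ for the law of $(P_t,V_t)$. The associated particle system is

$$dP^i_t=V^i_t\,dt,\qquad dV^i_t=\sqrt2\,dB^i_t-A(V^i_t)\,dt-\lambda P^i_t\,dt-F(\mu^n_t,P^i_t)\,dt,\tag{0.2}$$

with $\mu^n_t=\frac1n\sum_{i=1}^n\delta_{P^i_t}$ and independent initial data of law $f_0$. Denoting its joint law by $f^n_t$, we measure *propagation of chaos* by

$$\Delta_n(t):=\frac1n\mathcal W_2^2(f^n_t,f_t^{\otimes n}),$$

which is the mean square error per particle under the best possible coupling.

Aboubacrine Assadek [1, Theorems 1.4 and 1.5], extending Bolley, Guillin and Malrieu [2], treats $F=D+\mathcal D_mH$, where $D$ is a Lipschitz field and $\mathcal D_mH$ is the intrinsic derivative of an energy. When the Lipschitz size $\eta$ of $F$ is small, *synchronous coupling* gives exponential contraction and $\sup_t\Delta_n(t)\le C\delta_d(n)$. Here the Fournier–Guillin rate $\delta_d(n)$ is $n^{-1/2}$, $n^{-1/2}\log(n+1)$ or $n^{-2/d}$ according as $d<4$, $d=4$ or $d>4$. Section 1.4 of [1] asks about other couplings and about the rate $1/n$. We ask how large $\eta$ can be, and which rate is then true.

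There is a natural guess. If $F=\mathcal D_mH$, the total energy $\frac\lambda2\int|p|^2d\mu+H(\mu)$ is strongly displacement convex for all $\eta<\lambda$, and the first order dynamics contracts in that whole range. In the kinetic case, Monmarché [3, Proposition 4] found the sharp condition on the friction for synchronous coupling to contract a fixed quadratic form. Other couplings [4] and hypocoercivity [5, 6, 7] go beyond this method. The latter works combine a finite-time bound $Ce^{Ct}/n$ with exponential relaxation, uniform in $n$. This gives $\sup_t\Delta_n(t)\le Cn^{-\theta}$ for some $\theta<1$, and one may suspect that the loss in the exponent comes only from the proof.

We show that, for Lipschitz forces, the loss is real, and we compute it. The closest lower bound that we know of is due to Arnese and Lacker [8, Example 2.10]. It uses a non-conservative first order drift which is already badly approximated by independent samples at a fixed time. Our forces are conservative, depend on at most four moments and are sampled at the rate $1/n$. The large error appears only during relaxation.

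The mechanism is *parametric resonance*. One observable of $\mu_t$ decays like $e^{-\rho t}$, so its logarithm can serve as a clock. The energy uses this clock to rotate the restoring force felt by a second observable. Fluctuations of the latter then grow like $n^{-1/2}e^{\chi t}$ as long as they are small compared with the clock. The two sizes meet at $n^{-\theta/2}$, where $\theta=\rho/(\rho+\chi)$.

**Main contributions.**

1. *Below the threshold.* For nonlinear frictions, we find the best exponent $\chi(\eta)$ in the $\mathcal W_2$ stability estimate and the best smallness constant $\eta_*$, for $d\ge2$ (Theorem 1.1).
2. *Above the threshold.*
   - For $d\ge2$ and every $\eta\in(\eta_*,\lambda)$, we construct a conservative force for which chaos propagates at an anomalous rate (Theorem 1.2). This is our main result.
   - For the friction $\gamma v$ and conservative forces, we prove an upper bound (Theorem 1.3). It matches the lower bound when $d\ge4$ and $\lambda-\eta\le2\gamma^2/9$ (Corollary 1.4).

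**Plan of the paper.** Section 1 contains the assumptions, theorems, comments and examples. Section 2 states an estimate on the kinetic Fokker–Planck equation which is needed for the upper bound. All proofs are in Section 3.

## 1 Assumptions and main theorems

### 1.1 Settings and assumptions

**Assumptions.** Fix $0<\lambda_A\le L_A$ and $\eta\ge0$.

**A 1.1** (Friction). The field $A$ is $L_A$-Lipschitz and $\langle A(v)-A(v'),v-v'\rangle\ge\lambda_A|v-v'|^2$.

**A 1.2** (Force of size at most $\eta$). There are $\eta_1,\eta_2\ge0$ with $\eta_1+\eta_2\le\eta$ such that, on $\mathcal P_2(\mathbb R^d)\times\mathbb R^d$,

$$|F(\mu,p)-F(\nu,p')|\le\eta_1|p-p'|+\eta_2\mathcal W_1(\mu,\nu).$$

In the notation of [1], $\lambda=\lambda_B$, $L_A=[A]_1$ and $\eta=[D]_1+[\mathcal D_mH]_{1,\infty}+\|\mathcal D^2_mH\|_{\mathbf{op},\infty}$. Initial laws always have a finite second moment, so (0.1) and (0.2) are well posed.

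**Settings.** We identify $\mathbb R^2$ with $\mathbb C$ and write $\mu(\varphi)=\int\varphi\,d\mu$. The force is *conservative* if $F=\mathcal D_mH=\nabla_p\frac{\delta H}{\delta m}$ for some energy $H$. An energy is *cylindrical* if $H(\mu)=g(\mu(\varphi))$, where $\varphi:\mathbb R^d\to\mathbb R^k$ is smooth with bounded derivatives and $\nabla g$ is Lipschitz. We call it *smooth* if moreover $g\in\mathcal C^\infty$.

Let $Z^i=(P^i,V^i)$, and let $\bar Z^i=(\bar P^i,\bar V^i)$ solve (0.1) with the same initial datum and Brownian motion. Then $\Delta_n(t)\le\mathbb E|Z^1_t-\bar Z^1_t|^2$. With $\bar\mu^n_t=\frac1n\sum_i\delta_{\bar P^i_t}$, the *sampling error* is

$$\varepsilon_n(t):=\sup_{u\le t}\mathbb E|F(\bar\mu^n_u,\bar P^1_u)-F(\mu_u,\bar P^1_u)|^2,\qquad\varepsilon_n:=\sup_{t\ge0}\varepsilon_n(t).$$

By [9, Theorem 1], applied with exponents $1$ and $7/4$, we have $\mathbb E\mathcal W_1(\bar\mu^n_u,\mu_u)\le C_d\,n^{-1/\max(d,3)}(\mathbb E|P_u|^2)^{1/2}$. By the Efron–Stein inequality, the variance of this distance is at most $\mathbb E|P_u|^2/n$. Hence

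$$\varepsilon_n(t)\le C_d\,\eta^2\,\delta_d(n)\sup_{u\le t}\mathbb E|P_u|^2.\tag{1.1}$$

For cylindrical energies and Lipschitz two-body forces, a variance computation gives $\varepsilon_n=O(1/n)$ whenever the second moments are bounded.

Finally, put $\mathcal A=\{a\in\mathbb C:\operatorname{Re}a\ge\lambda_A,\ |a|\le L_A\}$ and

$$\chi(\eta):=\max\{\operatorname{Re}s:\ s\in\mathbb C,\ a\in\mathcal A,\ |s^2+as+\lambda|\le\eta\},\qquad\eta_*:=\min_{\omega\in\mathbb R,\ a\in\mathcal A}|\lambda-\omega^2+i\omega a|.$$

We check in Section 3.1 that $\chi$ is continuous and strictly increasing, that $0<\eta_*\le\lambda$, and that $\chi(\eta_*)=0$.

By the *classical case* we mean $A(v)=\gamma v$ and $\lambda_A=L_A=\gamma$. There, $\eta_*<\lambda$ if and only if $\gamma^2<2\lambda$, and then

$$\eta_*=\gamma\sqrt{\lambda-\gamma^2/4},\qquad\chi(\eta)=\frac\gamma2\Big(\frac\eta{\eta_*}-1\Big)\quad(0\le\eta\le\lambda).\tag{1.2}$$

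In that case, for $\eta_*<\eta<\lambda$, we set

$$m:=\lambda-\eta,\qquad\rho_+:=\frac\gamma2-\sqrt{\Big(\frac{\gamma^2}4-m\Big)_+},\qquad\rho_-:=\min\Big(\rho_+,\frac\gamma3\Big),\qquad\theta_\pm:=\frac{\rho_\pm}{\rho_\pm+\chi(\eta)}.\tag{1.3}$$

### 1.2 Main result below the threshold

**Theorem 1.1** (Optimal contraction by coupling). *Assume A 1.1 and A 1.2, and let $\kappa>\chi(\eta)$. There is $C=C(\lambda,\lambda_A,L_A,\eta,\kappa)$ such that, for all solutions $f,f'$ of (0.1), all $n$ and all $t\ge0$,*

$$\mathcal W_2(f_t,f'_t)\le Ce^{\kappa t}\,\mathcal W_2(f_0,f'_0),\tag{1.4}$$

$$\mathbb E|Z^1_t-\bar Z^1_t|^2\le C\,\varepsilon_n(t)\Big(\int_0^te^{\kappa u}du\Big)^2.\tag{1.5}$$

*In particular, if $\eta<\eta_*$, the flow contracts exponentially to a unique equilibrium in $\mathcal P_2$, and $\sup_t\Delta_n(t)\le C\varepsilon_n$. If $d\ge2$, there are linear $A$ and $F$ satisfying the assumptions for which (1.4) fails for every $\kappa<\chi(\eta)$ and every $C$.*

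*Proof.* See Section 3.1.

### 1.3 Main results above the threshold

Write $\Pi p=p_1+ip_2$, and $\operatorname{Cov}(X,Y)=\mathbb E\langle X-\mathbb EX,Y-\mathbb EY\rangle$.

**Theorem 1.2** (Anomalous propagation of chaos). *Let $d\ge2$ and $\eta_*<\eta<\lambda$. There exist $\theta\in(0,1)$, $\tau>0$, a linear friction satisfying A 1.1, a cylindrical energy $H$ such that $F=\mathcal D_mH$ satisfies A 1.2, and a Gaussian law $f_0$, for which $\varepsilon_n=O(1/n)$ and, at the times $t_n=\tau\log n$:*

1. *$n^\theta\Delta_n(t_n)\to\infty$;*
2. *$n^\theta\operatorname{Cov}(\Pi P^1_{t_n},\Pi P^2_{t_n})\to\infty$;*
3. *the total variation distance between the law of $k_n=\lceil n^\theta\rceil$ particles and $f_{t_n}^{\otimes k_n}$ tends to its maximal value $1$.*

*In the classical case, one can prescribe any $\theta\in(\theta_+,1)$ if $d\ge4$, and any $\theta\in\big(\frac{2\eta_*}{\eta+\eta_*},1\big)$ if $d\in\{2,3\}$.*

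*The same conclusions hold with $H$ replaced by smooth cylindrical energies depending on $n$, whose forces satisfy A 1.2 and for which the solution $(f_t)$ is unchanged.*

*Proof.* See Section 3.2.

**Theorem 1.3** (Upper bound for conservative forces). *In the classical case, let $d\ge1$ and $\eta_*<\eta<\lambda$, and let $F$ be conservative and satisfy A 1.2. Then (0.1) has a unique equilibrium $f_\infty\in\mathcal P_2$, and*

$$\mathcal W_2(f_t,f_\infty)\le C(\gamma,\lambda,\eta)\,e^{-\rho_-t}\,\mathcal W_2(f_0,f_\infty).\tag{1.6}$$

*Suppose that a solution satisfies $\mathcal W_2(f_t,f_\infty)\le Re^{-\rho t}$ for some $\rho>0$ and all $t\ge0$. Then, for $0<\theta<\rho/(\rho+\chi(\eta))$,*

$$\sup_{t\ge0}\Delta_n(t)\le C(\gamma,\lambda,\eta,\rho,\theta)\,\big(\varepsilon_n+R^{2-2\theta}\varepsilon_n^\theta\big).\tag{1.7}$$

*Proof.* See Section 3.2.

In the classical case, let $\theta_{\rm opt}$ be the supremum of the exponents $\theta$ such that $\sup_t\Delta_n(t)=O(n^{-\theta})$ for every conservative force of size at most $\eta$ and every $f_0$ for which $\varepsilon_n=O(1/n)$.

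**Corollary 1.4** (Optimal exponent). *If $d\ge4$ and $\eta_*<\eta<\lambda$, then*

$$\tfrac23\theta_+\le\theta_-\le\theta_{\rm opt}\le\theta_+\le\eta_*/\eta.$$

*If moreover $\lambda-\eta\le2\gamma^2/9$, then*

$$\theta_{\rm opt}=\frac{\gamma-\sqrt{\gamma^2-4(\lambda-\eta)}}{\gamma\eta/\eta_*-\sqrt{\gamma^2-4(\lambda-\eta)}}.$$

*When $\lambda\le\gamma^2<2\lambda$, this formula covers the whole interval $\eta_*<\eta<\lambda$.*

*Proof.* See Section 3.2.

### 1.4 Comments on rates and assumptions

**The threshold.** The proof in [1] assumes $\lambda>L_A$ and yields a smallness constant below $2\lambda_A$. Theorem 1.1 has neither restriction. In the classical case with $\eta<\lambda$, the condition $\eta<\eta_*$ is equivalent to $\sqrt{\lambda+\eta}-\sqrt{\lambda-\eta}<\gamma$, the condition found in [3] for Langevin diffusions without interaction.

**The exponent.** For $\gamma=\lambda=1$, the uniform-in-time error is of the order of the sampling error when $\eta<\sqrt3/2$. For $\sqrt3/2<\eta<1$ and $d\ge4$,

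$$\theta_{\rm opt}=\frac{1-\sqrt{4\eta-3}}{2\eta/\sqrt3-\sqrt{4\eta-3}},$$

which is about $0.80$ at $\eta=0.91$ and $0.12$ at $\eta=0.99$.

For general $\gamma$ and $\eta<\lambda$, Theorem 1.2 rules out the bound $C\delta_d(n)$ as soon as $\eta>3\eta_*$ for $d\in\{2,3\}$, or $\eta>d\eta_*/2$ for $d\ge4$. Since $\eta_*\le\gamma\sqrt\lambda$, an arbitrarily weak interaction can produce an arbitrarily small exponent at low friction.

**The error is transient.** In the classical case, our examples satisfy $\Delta_n(t)=O(1/n)$ on bounded time intervals, by (1.5). Started from equilibrium, they satisfy it uniformly in time, by (1.7) with $R=0$. Their $n$-particle Gibbs measures are uniformly strongly log-concave and are approached at a rate independent of $n$ (Section 2). These properties together therefore do not imply a uniform-in-time rate $1/n$.

**Flat convexity does not help.** In the first example below, replace $\lambda$ by $\lambda-\eta$ and add $\frac\eta2|\int p\,d\mu|^2$ to $H$. Then $H$ is a convex function of the mean, and the total energy satisfies the assumptions (2.1)–(2.3) of [7]: flat convexity, Lipschitz intrinsic derivative and a uniform logarithmic Sobolev inequality. The empirical mean solves the same closed equation as before. The limit has the same mean as before and bounded variance. Hence the proof of Theorem 1.2(1) still applies.

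**What is not claimed.** Our fixed energies are not $\mathcal C^2$ at equilibrium, and in particular lack the third derivative assumed in [7, (2.4)]. For smooth energies, Theorem 1.2 excludes better estimates whose constants depend only on the Lipschitz bounds and on $f_0$. It does not exclude constants which depend on higher derivatives. We leave open the lower bound for $d=1$, and the exact exponent when $d\le3$ or $\lambda-\eta>2\gamma^2/9$.

### 1.5 Examples

We now define the systems of Theorem 1.2. Fix $\eta_*<\eta'<\eta<\lambda$. Choose $s\in\mathbb C$ and $a\in\mathcal A$ such that

$$s=\chi'+i\omega,\qquad\chi':=\chi(\eta')>0,\qquad z:=-(s^2+as+\lambda),\qquad|z|\le\eta'.$$

The map $S(t)y:=ze^{2i\omega t}\bar y$ is a *symmetric* real-linear operator on $\mathbb C$, of norm $|z|$. Since $S(t)e^{st}=ze^{st}$,

$$y(t)=e^{st}\quad\text{solves}\quad y''+ay'+\lambda y+S(t)y=0.\tag{1.8}$$

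The next lemma realizes this time-dependent operator by an autonomous potential, with $t$ read from $|x|=e^{-\rho t}$.

**Lemma 1.1** (Resonant potential). *Let $k\in\{1,2\}$ and $\rho,\delta>0$. There are functions $h_r\in\mathcal C^1(\mathbb R^k\times\mathbb C)$, $r\ge0$, smooth off the origin and smooth everywhere if $r>0$, such that $\nabla h_r(x,0)=0$ and, off the origin,*

$$\|\nabla^2_{yy}h_r\|\le\eta'+\delta,\qquad\|\nabla^2_{xx}h_r\|,\ \|\nabla^2_{xy}h_r\|\le\delta,\qquad|\nabla h_r(x,y)|\le\delta|x|.\tag{1.9}$$

*Moreover, if $|x|=e^{-\rho t}\ge r$, then for all $(x',y')$, with $C$ independent of $r$ and $t$,*

$$|\nabla h_r(x',y')-(0,S(t)y')|\le Ce^{\rho t}\big(|x'-x|^2+|y'|^2\big).\tag{1.10}$$

*Proof.* See Section 3.3.

Put $\gamma=\operatorname{Re}a$. Let $A$ be multiplication by $a$ on the first coordinate plane and by $\gamma$ on its orthogonal complement. This field satisfies A 1.1, and it equals $\gamma v$ in the classical case. For $F=0$, the Gaussian law

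$$\mathcal G\propto\exp\Big(-\frac\gamma2\big(\lambda|p|^2+|v|^2\big)\Big)$$

is invariant. Set $y(\mu)=\mu(\Pi)\in\mathbb C$.

**A clock made of the mean ($d\ge4$).** Let $s_0$ be a root of $s_0^2+\gamma s_0+\lambda-\eta'=0$ with largest real part, and let $\rho=-\operatorname{Re}s_0>0$. Define

$$x(\mu)=\int(p_3+ip_4)\,d\mu,\qquad H_r(\mu)=h_r(x(\mu),y(\mu))-\frac{\eta'}2|x(\mu)|^2,\qquad\varphi(p)=(p_1,\dots,p_4).$$

Let $f_0$ be the translate of $\mathcal G$ by the position $1$ and the velocity $s_0$ in the second coordinate plane.

**A clock made of the variance ($d\ge2$).** Let $s_0$ be a root of $s_0^2+as_0+\lambda=0$, and let $\rho=-2\operatorname{Re}s_0>0$. Put $c_0=e^{-1/(2\gamma\lambda)}$, and choose $\psi\in\mathcal C_c^\infty(\mathbb R)$ with $\psi(c)=-2\log(c/c_0)$ on $[c_0e^{-1/2},c_0]$. Define

$$x(\mu)=\psi\Big(\int\cos p_1\,d\mu\Big),\qquad H_r(\mu)=h_r(x(\mu),y(\mu)),\qquad\varphi(p)=(p_1,p_2,\cos p_1).$$

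Let $\Gamma$ be a standard Gaussian vector of $\mathbb R^2=\mathbb C$. Let $f_0$ be the law of an independent sample of $\mathcal G$, shifted by the position $\Gamma$ and the velocity $s_0\Gamma$ in the first coordinate plane.

**Proposition 1.1** (Properties of the two examples). *For $\delta$ small enough, the following hold in both examples, for $F=\mathcal D_mH_r$ and with constants independent of $r\ge0$.*

1. *The energy $H_r$ is cylindrical, it is smooth if $r>0$, and $F$ satisfies A 1.2.*
2. *The solution $(f_t)$ does not depend on $r$ and has bounded second moments. Moreover $y(\mu_t)=0$, $|x(\mu_t)|=e^{-\rho t}$ and $\varepsilon_n\le C/n$.*
3. *If $e^{-\rho t}\ge r$, then for all $\nu$ and $p$,*

$$|\Pi F(\nu,p)-S(t)y(\nu)|\le Ce^{\rho t}|\nu(\varphi)-\mu_t(\varphi)|^2.\tag{1.11}$$

*Proof.* See Section 3.3.

## 2 Connection with partial differential equations

In the classical case with $F=\mathcal D_mH$, the law $f^n_t$ solves the linear kinetic Fokker–Planck equation

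$$\partial_tf+v\cdot\nabla_pf-\nabla U\cdot\nabla_vf=\Delta_vf+\gamma\nabla_v\cdot(vf)\tag{2.1}$$

on $\mathbb R^N\times\mathbb R^N$, with $N=nd$ and $U(\mathbf p)=\frac\lambda2|\mathbf p|^2+nH(\mu_{\mathbf p})$. Here $\mu_{\mathbf p}$ is the empirical measure of $\mathbf p=(p^1,\dots,p^n)$. The gradient of $nH(\mu_{\mathbf p})$ is $(F(\mu_{\mathbf p},p^i))_i$, which is $\eta$-Lipschitz by A 1.2. Thus $U$ is $(\lambda-\eta)$-strongly convex and $\nabla U$ is $(\lambda+\eta)$-Lipschitz.

**Proposition 2.1** (Dimension-free relaxation). *Let $U$ be $m$-strongly convex with $L$-Lipschitz gradient, $m>0$. Let $(Q_t)$ be the Markov semigroup associated with (2.1), and let $\pi\propto e^{-\gamma(U+|v|^2/2)}$. With $\rho_-$ defined from $\gamma$ and $m$ as in (1.3),*

$$\mathcal W_2(\nu Q_t,\pi)\le C(\gamma,m,L)\,e^{-\rho_-t}\,\mathcal W_2(\nu,\pi)\qquad(\nu\in\mathcal P_2,\ t\ge0).$$

*Proof.* See Section 3.4.

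This is an auxiliary estimate, and its method is not ours. We use the optimal transport corrector of Lu [10]; an additional distance term also appears in Li and Lu [11]. The coefficients are those suggested by the analysis of the heavy ball equation by Aujol, Dossal and Rondepierre [12]. We give a full proof because Corollary 1.4 needs the exact rate.

## 3 Proof of main theorems

### 3.1 Proof of the result below the threshold

**Properties of $\chi$.** The set of pairs $(s,a)$ defining $\chi(\eta)$ is compact and nonempty, and compactness gives right continuity. By the open mapping theorem, a point where $|s^2+as+\lambda|=\eta>0$ is a limit of points where this modulus is smaller, which gives left continuity. Moving a maximizer slightly to the right shows that $\chi$ is strictly increasing.

A root of $s^2+as+\lambda$ satisfies $(1+\lambda/|s|^2)\operatorname{Re}s=-\operatorname{Re}a$, so $\chi(0)<0$. Since $\chi(\eta_*)\ge0$, the function $\chi$ has a zero $\eta_0\in(0,\eta_*]$. A maximizer at $\eta_0$ is purely imaginary, so $\eta_0=\eta_*$. Taking $\omega=0$ gives $\eta_*\le\lambda$.

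In the classical case, $\eta_*$ is obtained by minimizing $(\lambda-\omega^2)^2+\gamma^2\omega^2$. Suppose $\gamma^2<2\lambda$ and put $k=\lambda-\gamma^2/4$. For $s=-\gamma/2+\sigma+i\omega$,

$$|s^2+\gamma s+\lambda|^2=(\sigma^2+\omega^2-k)^2+4k\sigma^2.$$

Since $\eta\le\lambda<2k$, the largest admissible $\sigma$ is $\eta/(2\sqrt k)$. This proves (1.2).

The next lemma is a duality argument of the kind used in robust control, in the spirit of the S-procedure and the complex stability radius [13]. For a symmetric $2\times2$ matrix $M$ and pairs $\xi,\xi'$ of vectors in a real Hilbert space, put $\langle\xi,\xi'\rangle_M=\sum_{i,l}M_{il}\langle\xi_i,\xi'_l\rangle$. Call a quadruple of vectors $(p,v,j,u)$ *admissible* if

$$\langle j,v\rangle\ge\lambda_A|v|^2,\qquad|j|\le L_A|v|,\qquad|u|\le\eta|p|.$$

**Lemma 3.1.** *If $\kappa>\chi(\eta)$, there is a positive definite $M$ such that $\langle\xi,\xi'\rangle_M\le\kappa\langle\xi,\xi\rangle_M$ for every admissible quadruple in every real Hilbert space, where $\xi=(p,v)$ and $\xi'=(v,-j-\lambda p-u)$.*

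*Proof.* Associate with each admissible quadruple the symmetric matrix

$$\mathsf N_{il}=\langle\xi_i,\xi'_l-\kappa\xi_l\rangle+\langle\xi_l,\xi'_i-\kappa\xi_i\rangle.$$

Both $\mathsf N$ and the constraints are linear in the Gram matrix of $(p,v,j,u)$. Hence the matrices $\mathsf N$ obtained under the normalization $|p|^2+|v|^2=1$ form a compact convex set $\mathcal K$.

We claim that $0\notin\mathcal K$. Suppose $\mathsf N=0$. Then $p\ne0$, since otherwise $\mathsf N_{12}=|v|^2=1$. Projecting $j$ and $u$ on the span of $p$ and $v$ preserves admissibility and $\mathsf N$. After rescaling, identify this span with $\mathbb R$ or $\mathbb C$ so that $p=1$.

The equation $\mathsf N_{11}=0$ gives $v=s:=\kappa+i\omega$ for some real $\omega$. For $c=\xi'_2-\kappa v$, the other two equations read

$$\operatorname{Re}c=-\omega^2,\qquad\kappa\operatorname{Re}c+\omega\operatorname{Im}c=0.$$

Thus $c=i\omega s$. This also holds when $\omega=0$, because $c$ is then real. So $\xi'_2=s^2$, that is, $s^2+j+\lambda=-u$. By admissibility, $j=as$ for some $a\in\mathcal A$, and $|u|\le\eta$. This gives $\kappa\le\chi(\eta)$, a contradiction.

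By separation, there is a symmetric $M$ with $\operatorname{tr}(M\mathsf N)<0$ on $\mathcal K$, which is the required inequality. To see that $M$ is positive definite, take scalar quadruples with $j=\lambda_Av$ and $u=0$. Then $\xi'-\kappa\xi=J\xi$, where the eigenvalues of $J$ have real part at most $\chi(\eta)-\kappa<0$. The matrix $\Sigma=-(MJ+J^\top M)$ is positive definite, and hence so is $M=\int_0^\infty e^{tJ^\top}\Sigma e^{tJ}dt$. ∎

*Proof of Theorem 1.1.* Couple two solutions synchronously, starting from an optimal coupling. In $L^2(\Omega;\mathbb R^d)$, the differences of their positions, velocities, frictions and forces form an admissible quadruple. By Lemma 3.1, the difference $\xi_t$ of the solutions satisfies $\frac d{dt}|\xi_t|_M^2\le2\kappa|\xi_t|_M^2$. Equivalence of norms gives (1.4).

For (1.5), use the Hilbert norm $(\frac1n\sum_i\mathbb E|\cdot|^2)^{1/2}$ and $\xi_t=(Z^i_t-\bar Z^i_t)_i$. Split the difference of forces as

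$$\big[F(\mu^n_t,P^i_t)-F(\bar\mu^n_t,\bar P^i_t)\big]+\big[F(\bar\mu^n_t,\bar P^i_t)-F(\mu_t,\bar P^i_t)\big].$$

The first bracket is an admissible $u$, because $\mathcal W_1(\mu^n_t,\bar\mu^n_t)\le\frac1n\sum_i|P^i_t-\bar P^i_t|$. The second has norm at most $\sqrt{\varepsilon_n(t)}$. Therefore

$$\frac d{dt}|\xi_t|_M^2\le2\kappa|\xi_t|_M^2+C\sqrt{\varepsilon_n(t)}\,|\xi_t|_M,\qquad\xi_0=0.$$

Gronwall's lemma and exchangeability give (1.5).

If $\eta<\eta_*$, take $\kappa<0$. For large $t$, the map $f_0\mapsto f_t$ is a strict contraction of $(\mathcal P_2,\mathcal W_2)$. Its unique fixed point is stationary, since the maps of the flow commute.

Finally, let $(s,a)$ attain $\chi(\eta)$. On the first coordinate plane take $A(v)=av$ and $F(p)=-(s^2+as+\lambda)p$, and on its complement take $A(v)=\lambda_Av$ and $F=0$. Translating a solution by $e^{st}(1,s)$ gives another solution. Their distance is $e^{\chi(\eta)t}\sqrt{1+|s|^2}$, which proves the last assertion. ∎

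### 3.2 Proof of the results above the threshold

*Proof of Theorem 1.2.* We pass from linear to nonlinear instability by a Duhamel argument, as in Guo and Strauss [14]. Here the quadratic remainder carries the growing weight $e^{\rho t}$, and the a priori bound comes from Theorem 1.1.

Take one of the examples of Section 1.5. Fix $\kappa>\chi(\eta)$ and

$$0<\tau<\frac1{2(\rho+2\kappa-\chi')},\qquad t_n=\tau\log n.\tag{3.1}$$

Since $\kappa>\chi'$, we have $2\rho\tau<1$ and $2\kappa\tau<1$. We take $r=0$ for the fixed energy and $r=n^{-1/2}$ for the smooth ones. In both cases $e^{-\rho t}\ge r$ on $[0,t_n]$.

**A priori bound.** By (1.5) and Proposition 1.1, $\mathbb E|Z^1_t-\bar Z^1_t|^2\le Ce^{2\kappa t}/n$. Since $\varphi$ is Lipschitz and the $\bar P^i_t$ are independent with bounded variance,

$$\mathbb E|\mu^n_t(\varphi)-\mu_t(\varphi)|^2\le\frac{Ce^{2\kappa t}}n,\qquad\mathbb E|P^1_{t_n}|^2\le C.\tag{3.2}$$

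**Linearization.** Let $Y_t=\frac1n\sum_i\Pi P^i_t$ and $Y'_t=\frac1n\sum_i\Pi V^i_t$. For a planar Brownian motion $W$ independent of the initial data,

$$dY_t=Y'_t\,dt,\qquad dY'_t=\sqrt{2/n}\,dW_t-\big(aY'_t+\lambda Y_t+S(t)Y_t+\mathcal R_t\big)dt,$$

where $\mathcal R_t=\frac1n\sum_i\Pi F(\mu^n_t,P^i_t)-S(t)Y_t$. By (1.11) and (3.2), $\mathbb E|\mathcal R_t|\le Ce^{(\rho+2\kappa)t}/n$ on $[0,t_n]$.

Let $G_t$ solve the same equation with $\mathcal R=0$, with the same initial data and noise. By Lemma 3.1, the propagator of (1.8) from time $u$ to time $t\ge u$ has norm at most $Ce^{\kappa(t-u)}$. Duhamel's formula gives

$$\mathbb E|Y_t-G_t|\le\frac Cn\int_0^te^{\kappa(t-u)}e^{(\rho+2\kappa)u}du\le\frac Cne^{(\rho+2\kappa)t}\qquad(t\le t_n).\tag{3.3}$$

**Growth of the linear part.** The vector $(Y_0,Y'_0)\in\mathbb R^4$ is centered Gaussian, with covariance at least $cI/n$. So $G_t$ is centered Gaussian, and it is the sum of independent contributions of the initial data and of $W$.

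By (1.8), the propagator sends the initial datum $(1,s)$ to the position $e^{\chi't}e^{i\omega t}$. The linear form which maps an initial datum to the component of the position along $e^{i\omega t}$ therefore has norm at least $ce^{\chi't}$. Hence

$$\operatorname{Var}\langle G_t,e^{i\omega t}\rangle\ge\frac cne^{2\chi't}.$$

Put $\theta'=1-2\chi'\tau\in(0,1)$ and $\sigma_n=n^{-1/2}e^{\chi't_n}=n^{-\theta'/2}$. By (3.1) and (3.3), $\mathbb E|Y_{t_n}-G_{t_n}|=o(\sigma_n)$. For any deterministic sequence $(c_n)$ in $\mathbb C$ and any $\epsilon>0$, the bound on the Gaussian density gives

$$\mathbb P(|Y_{t_n}-c_n|\le\epsilon\sigma_n)\le\mathbb P(|G_{t_n}-c_n|\le2\epsilon\sigma_n)+o(1)\le C\epsilon+o(1).$$

Consequently, for every $\theta\in(\theta',1)$,

$$n^{\theta/2}|Y_{t_n}-c_n|\longrightarrow\infty\quad\text{in probability}.\tag{3.4}$$

**The three conclusions.** The map $(\mathbf p,\mathbf v)\mapsto\frac1n\sum_i\Pi p^i$ is $n^{-1/2}$-Lipschitz, and its $L^2$ norm under $f_{t_n}^{\otimes n}$ is $O(n^{-1/2})$. Thus

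$$\Delta_n(t_n)^{1/2}\ge(\mathbb E|Y_{t_n}|^2)^{1/2}-Cn^{-1/2},$$

and (1) follows from (3.4) with $c_n=0$.

By exchangeability and (3.2),

$$\mathbb E|Y_{t_n}-\mathbb EY_{t_n}|^2=\operatorname{Cov}(\Pi P^1_{t_n},\Pi P^2_{t_n})+O(1/n).$$

So (2) follows from (3.4) with $c_n=\mathbb EY_{t_n}$.

For (3), let $Y^{(k)}=\frac1k\sum_{i\le k}\Pi P^i_{t_n}$. Exchangeability gives

$$\mathbb E|Y^{(k)}-Y_{t_n}|^2=\Big(\frac1k-\frac1n\Big)\Big(\mathbb E|\Pi P^1_{t_n}|^2-\mathbb E\langle\Pi P^1_{t_n},\Pi P^2_{t_n}\rangle\Big)\le\frac Ck.$$

By (3.4), $\sqrt{k_n}\,|Y^{(k_n)}|\to\infty$ in probability. Under $f_{t_n}^{\otimes k_n}$, the same statistic is bounded in $L^2$. The two laws are therefore asymptotically singular.

**The exponent in the classical case.** Let $\eta'\uparrow\eta$ and $\kappa\downarrow\chi(\eta)$, and let $\tau$ approach its upper bound in (3.1). For the first clock, $\rho\to\rho_+$, and so $\theta'\to\theta_+$. For the second clock, $\rho=\gamma$ because $\gamma^2<2\lambda$, and so

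$$\theta'\to\frac\gamma{\gamma+\chi(\eta)}=\frac{2\eta_*}{\eta+\eta_*}.$$

Any larger $\theta<1$ can thus be prescribed. ∎

*Proof of Theorem 1.3.* Write $\mathsf d=n^{-1/2}\mathcal W_2$ on $\mathcal P_2(\mathbb R^{2nd})$, so that $\mathsf d(f^{\otimes n},f'^{\otimes n})=\mathcal W_2(f,f')$. Let $\pi_n$ be the Gibbs measure of the particle system. By Proposition 2.1,

$$\mathsf d(\nu Q_t,\pi_n)\le C_0e^{-\rho_-t}\mathsf d(\nu,\pi_n),\tag{3.5}$$

with $C_0$ independent of $n$. Choose $t_0$ with $C_0e^{-\rho_-t_0}\le1/2$. The triangle inequality gives

$$\mathsf d(\nu,\pi_n)\le2\,\mathsf d(\nu,\nu Q_{t_0}).\tag{3.6}$$

**Ergodicity.** For fixed $t$, (1.1) and (1.5) give $\mathsf d(f^n_t,f_t^{\otimes n})\to0$. By (3.6), $\limsup_n\mathsf d(f_0^{\otimes n},\pi_n)\le2\mathcal W_2(f_0,f_{t_0})<\infty$. By (3.5),

$$\limsup_n\mathsf d(f_t^{\otimes n},\pi_n)\le C_0e^{-\rho_-t}\limsup_n\mathsf d(f_0^{\otimes n},\pi_n).\tag{3.7}$$

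Hence $(f_t)$ is Cauchy as $t\to\infty$, and its limit satisfies $\mathsf d(f_\infty^{\otimes n},\pi_n)\to0$. This property determines $f_\infty$ independently of $f_0$. By (1.4), $f_\infty$ is stationary. Now (3.7) is exactly (1.6).

**Propagation of chaos.** Write $\theta=\rho/(\rho+\kappa)$ with $\kappa>\chi(\eta)>0$. For $T\ge0$, put $b_T=e^{\kappa T}\sqrt{\varepsilon_n}+Re^{-\rho T}$. By (1.5),

$$\mathsf d(f^n_t,f_t^{\otimes n})\le Cb_T\qquad(t\le T+t_0).$$

In particular, both $f^n_T$ and $f^n_{T+t_0}$ are within $Cb_T$ of $f_\infty^{\otimes n}$. By (3.6), $\mathsf d(f^n_T,\pi_n)\le Cb_T$, and so $\mathsf d(f_\infty^{\otimes n},\pi_n)\le Cb_T$. For $t\ge T$, (3.5) now yields

$$\mathsf d(f^n_t,f_t^{\otimes n})\le\mathsf d(f^n_t,\pi_n)+\mathsf d(\pi_n,f_\infty^{\otimes n})+\mathcal W_2(f_\infty,f_t)\le Cb_T.$$

Taking $T=(\rho+\kappa)^{-1}\log_+(R/\sqrt{\varepsilon_n})$ proves (1.7). If $\varepsilon_n=0$, the conclusion follows directly from (1.5). ∎

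*Proof of Corollary 1.4.* Theorem 1.3 with $\rho=\rho_-$ and Theorem 1.2 give $\theta_-\le\theta_{\rm opt}\le\theta_+$. The outer inequalities follow from $\frac23\rho_+\le\rho_-\le\rho_+\le\gamma/2$ and (1.2). We have $\rho_-=\rho_+$ exactly when $m\le2\gamma^2/9$, and substitution gives the formula. If $\lambda\le\gamma^2<2\lambda$, then $\eta_*\ge\sqrt3\lambda/2$, so $m<(1-\sqrt3/2)\lambda<2\gamma^2/9$. ∎

### 3.3 Proofs related to the examples

*Proof of Lemma 1.1.* Let $b:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $\Lambda\ge1$ and $x,y\ne0$, set

$$\tilde h(x,y)=\frac12\,b\Big(\frac{2|x|}r\Big)\Big\langle S\Big(-\frac{\log|x|}\rho\Big)y,\,y\Big\rangle,\qquad\zeta(x,y)=b\Big(\frac1\Lambda\log\frac{|x|}{|y|}\Big),\qquad h_r=\zeta\tilde h,$$

where the factor $b(2|x|/r)$ is $1$ if $r=0$. Put $h_r=0$ when $x=0$ or $y=0$.

Then $h_r=\tilde h$ for $|y|\le e^{-2\Lambda}|x|$, and $h_r=0$ for $|y|\ge e^{-\Lambda}|x|$. So $h_r$ is smooth off the origin. If $r>0$, it also vanishes near the origin.

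With constants independent of $r$ and $\Lambda$,

$$\|\nabla_x^i\nabla_y^j\tilde h\|\le C_{ij}|x|^{-i}|y|^{2-j},\qquad\|\nabla_x^i\nabla_y^j\zeta\|\le\frac{C_{ij}}\Lambda|x|^{-i}|y|^{-j}\quad(i+j\ge1),$$

the first bound being valid for $i=j=0$ as well. Also $\|\nabla^2_{yy}\tilde h\|\le\eta'$. Since $|y|\le e^{-\Lambda}|x|$ on the support of $h_r$, Leibniz's rule gives

$$\|\nabla^2_{yy}h_r\|\le\eta'+\frac C\Lambda,\qquad\|\nabla^2_{xy}h_r\|+\|\nabla^2_{xx}h_r\|\le Ce^{-\Lambda},\qquad|\nabla h_r|\le Ce^{-\Lambda}|x|.$$

Fix $\Lambda$ so large that (1.9) holds. The last bound shows that $h_r$ is $\mathcal C^1$ at the origin. Integrating the Hessian along segments shows that $\nabla h_r$ is Lipschitz, uniformly in $r$.

Next, $\nabla_y^3\tilde h=0$, and $|y|$ is comparable to $|x|$ wherever $\zeta$ is not locally constant. Hence $\|\nabla^3h_r(q)\|\le C/|q|$ for $q\ne0$.

At $q=(x,0)$ with $|x|=e^{-\rho t}\ge r$, the gradient of $h_r$ is zero and its Hessian is $0\oplus S(t)$. Let $q'=(x',y')$. If $|q'-q|\le|q|/2$, Taylor's formula gives (1.10). Otherwise, the left-hand side of (1.10) is at most $C|q'-q|\le2C|q'-q|^2/|q|$. ∎

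*Proof of Proposition 1.1.*

**First example.** The force does not depend on $p$. It equals $\nabla_yh_r$ in the first coordinate plane, $\nabla_xh_r-\eta'x$ in the second, and zero in the other directions. By (1.9), it is an $(\eta'+2\delta)$-Lipschitz function of $\mu(\varphi)$. Since $|\mu(\varphi)-\nu(\varphi)|\le\mathcal W_1(\mu,\nu)$, A 1.2 holds when $2\delta\le\eta-\eta'$.

Translate a stationary solution of the equation with $F=0$ by $e^{s_0t}(1,s_0)$ in the second plane. Along the resulting process, $y(\mu_t)=0$ and $x(\mu_t)=e^{s_0t}$, so the force is $-\eta'e^{s_0t}$ in the second plane. By the choice of $s_0$, this process solves (0.1).

**Second example.** With $c(\mu)=\int\cos p_1\,d\mu$,

$$F(\mu,p)=\nabla_yh_r(x(\mu),y(\mu))-\partial_xh_r(x(\mu),y(\mu))\,\psi'(c(\mu))\sin(p_1)\,e_1,$$

where the first term lies in the first coordinate plane. The maps $y$ and $c$ are $1$-Lipschitz for $\mathcal W_1$, and $|\partial_xh_r|\le\delta\|\psi\|_\infty$ at the points considered. By (1.9), one can take $\eta_1=C_\psi\delta$ and $\eta_2=\eta'+C_\psi\delta$. Since $\psi$ does not depend on $\delta$, A 1.2 holds for small $\delta$.

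The solution with $F=0$ and initial law $f_0$ is a stationary solution plus the independent term $e^{s_0t}(\Gamma,s_0\Gamma)$. Its first position coordinate is centered Gaussian with variance $1/(\gamma\lambda)+e^{-\rho t}$. Hence $c(\mu_t)=c_0\exp(-e^{-\rho t}/2)$, $x(\mu_t)=e^{-\rho t}$ and $y(\mu_t)=0$. The force vanishes along this process, which therefore solves (0.1).

**Conclusion.** In both examples, $H_r$ is cylindrical by (1.9), and smooth if $r>0$. The solution is independent of $r$ and has bounded second moments. Moreover

$$|F(\nu,p)-F(\mu,p)|+|x(\nu)-x(\mu)|+|y(\nu)-y(\mu)|\le C|\nu(\varphi)-\mu(\varphi)|.$$

This gives $\varepsilon_n\le C/n$ and, together with (1.10), the estimate (1.11). ∎

### 3.4 Proof of Proposition 2.1

We write $\operatorname{Ent}$ for relative entropy and use three standard facts; see [15, Chapters 2, 4 and 9].

- The standard Gaussian law $\mathcal N$ satisfies $2\operatorname{Ent}(\nu|\mathcal N)\le\int|\nabla\log\frac{d\nu}{d\mathcal N}|^2d\nu$.
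- If $\sigma\propto e^{-U}$ with $U$ $m$-strongly convex, then $\frac m2\mathcal W_2^2(\nu,\sigma)\le\operatorname{Ent}(\nu|\sigma)$ (Talagrand's inequality).
- The optimal map between positive densities $\mu,\sigma\in\mathcal P_2$ is the gradient $T$ of a convex function. Its distributional derivative is a positive semidefinite matrix measure, whose absolutely continuous part $\nabla T$ satisfies $\mu=\sigma(T)\det\nabla T$ almost everywhere (Brenier, McCann).

Constants written $C$ depend only on $\gamma$, $m$ and $L$.

**Reductions.** Multiplying $(p,v)$ by $\sqrt\gamma$ preserves $m$ and $L$. We may thus assume that the noise is $\sqrt{2\gamma}\,dB$ and that $\pi=\sigma\otimes\mathcal N$, with $\sigma\propto e^{-U}$. Synchronous coupling gives $\mathcal W_2(\nu Q_t,\nu'Q_t)\le e^{Ct}\mathcal W_2(\nu,\nu')$. It therefore suffices to treat $t\ge1$ and a $\mathcal W_2$-dense set of laws $\nu$.

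Convolving $U$ with an even mollifier preserves $m$ and $L$, and approximates $U$ and $\nabla U$ uniformly. Both $\pi$ and $\nu Q_t$ then converge in $\mathcal W_2$. So we may assume that $U$ is smooth with bounded derivatives of order at least two. We may also assume that $\ell_0=d\nu/d\pi$ is a positive constant plus a nonnegative function in $\mathcal C_c^\infty$.

The adjoint of $Q_t$ in $L^2(\pi)$ is its conjugate by the velocity flip. The spatial derivatives of the stochastic flow are bounded by deterministic constants on bounded time intervals. Hence, locally uniformly in time, $\ell_t=d(\nu Q_t)/d\pi$ is smooth, bounded above and away from zero, and has bounded spatial derivatives.

Let $\mu_t$ be the position marginal of $\nu Q_t$. Let $u_t(p)$ and $\Theta_t(p)$ be the conditional mean and covariance of the velocity. They are smooth and bounded, with bounded spatial derivatives, and $\Theta_t$ is uniformly positive definite.

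**Entropy inequalities.** Set

$$E=\operatorname{Ent}(\nu Q_t|\pi),\qquad E_p=\operatorname{Ent}(\mu_t|\sigma),\qquad E_v=E-E_p,\qquad w=\tfrac12\mathcal W_2^2(\mu_t,\sigma).$$

Then

$$E'\le-2\gamma E_v,\qquad E_p\ge mw,\qquad2E_v\ge\int\big(|u_t|^2+\operatorname{tr}\Theta_t-N-\log\det\Theta_t\big)\,d\mu_t.\tag{3.8}$$

The first inequality follows from $E'=-\gamma\int|\nabla_v\log\ell_t|^2\ell_t\,d\pi$ and the Gaussian inequality at fixed $p$. The second is Talagrand's inequality. The third holds because a Gaussian law minimizes $\operatorname{Ent}(\cdot|\mathcal N)$ at given mean and covariance. In particular $\int|u_t|^2d\mu_t\le2E_v$.

**Control of $w''$.** Integrating the equation against $1$ and $v$ gives

$$\partial_t\mu+\nabla\cdot(\mu u)=0,\qquad\partial_tu+(u\cdot\nabla)u=\alpha:=-\gamma u-\nabla U-\mu^{-1}\nabla\cdot(\mu\Theta).$$

The field $\alpha$ is continuous, with at most linear growth. Let $X'_t=u_t(X_t)$ with $X_0\sim\mu_0$. Then $X_t\sim\mu_t$, and $t\mapsto X_t$ is $\mathcal C^2$ in $L^2$, with $X''_t=\alpha_t(X_t)$. It follows that $q=\sqrt w$ is locally Lipschitz and that, almost everywhere,

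$$|q'|\le\sqrt{E_v},\qquad|w'|\le2\sqrt{wE_v}.\tag{3.9}$$

Fix $t$, and let $T$ be the optimal map from $\mu_t$ to $\sigma$. We have $w(t')\le\frac12\mathbb E|X_{t'}-T(X_t)|^2$, with equality at $t'=t$. The second derivatives of these majorants are locally bounded in $(t,t')$. So $w$ is locally semiconcave, and the singular part of $w''$ is nonpositive. At almost every $t$, comparison with the majorant gives $w'=\int\langle p-T,u\rangle\,d\mu$ and

$$w''+\gamma w'\le\int|u|^2d\mu-\int\langle p-T,\nabla U\rangle\,d\mu-\int\langle p-T,\nabla\cdot(\mu\Theta)\rangle\,dp.\tag{3.10}$$

Put $I=\int(U-U\circ T)\,d\mu$. By strong convexity, the second term on the right of (3.10) is at most $-I-mw$.

In the third term, integrate by parts with a cutoff and discard the singular part of the derivative of $T$, which has a favorable sign. The cutoff can be removed because $p-T$ and $\mu^{-1}\nabla\cdot(\mu\Theta)$ belong to $L^2(\mu)$ and $\Theta$ is bounded. The third term is thus at most

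$$\int\big(\operatorname{tr}\Theta-\operatorname{tr}(\Theta\nabla T)\big)d\mu\le\int\big(\operatorname{tr}\Theta-N-\log\det\Theta-\log\det\nabla T\big)d\mu.$$

Here we applied $x\ge1+\log x$ to the eigenvalues of $\Theta^{1/2}\nabla T\,\Theta^{1/2}$. The change of variables formula gives $\int\log\det\nabla T\,d\mu=E_p-I$. Adding the three terms and using (3.8), we obtain, in the sense of distributions,

$$w''+\gamma w'\le2E_v-E_p-mw.\tag{3.11}$$

**Conclusion.** Let $\rho=\rho_-$, $\beta=\gamma-\rho$ and $m_0=\rho\beta$. By (1.3), $\beta\ge2\rho$ and $m_0\le m$. Define

$$\mathcal L=E+\beta w'+\beta(\beta-\rho)w=(E_p-m_0w)+(E_v+\beta w'+\beta^2w).$$

By (3.8) and (3.11),

$$\mathcal L'\le-2\rho E_v-\beta E_p-\beta m_0w-2\rho\beta w',$$

and therefore

$$\mathcal L'+2\rho\mathcal L\le-(\beta-2\rho)(E_p-m_0w)\le0.$$

By (3.8) and (3.9), $\mathcal L\le CE$. Since $E$ is nonincreasing, $\mathcal L(t)\le CE(1)e^{-2\rho t}$ for almost every $t\ge1$.

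The second expression of $\mathcal L$ and (3.9) give

$$(q'+\beta q)^2\le\mathcal L,\qquad E\le2\mathcal L+Cw.$$

Since $\beta>\rho$ and $mw(1)\le E(1)$, integrating the first inequality yields $w(t)\le CE(1)e^{-2\rho t}$. The second inequality and Talagrand's inequality for $\pi$ then give

$$\mathcal W_2^2(\nu Q_t,\pi)\le CE(t)\le CE(1)e^{-2\rho t}\qquad(t\ge1).$$

It remains to show that $E(1)\le C\mathcal W_2^2(\nu,\pi)$. We use coupling by change of measure, as in [16]. Given two phase points $\mathsf z,\mathsf z'$, let $\xi$ be the cubic curve with $(\xi,\xi')(0)=\mathsf z-\mathsf z'$ and $(\xi,\xi')(1)=0$. If $(P,V)$ starts from $\mathsf z$, then $(P-\xi,V-\xi')$ starts from $\mathsf z'$ and meets $(P,V)$ at time $1$. It solves the same equation with the additional velocity drift

$$-\xi''-\gamma\xi'+\nabla U(P-\xi)-\nabla U(P),$$

whose norm is at most $C|\mathsf z-\mathsf z'|$. Girsanov's theorem gives $\operatorname{Ent}(\delta_{\mathsf z}Q_1|\delta_{\mathsf z'}Q_1)\le C|\mathsf z-\mathsf z'|^2$. Integrating over an optimal coupling of $\nu$ and $\pi$, and using the joint convexity of relative entropy, completes the proof. ∎
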